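# Finding a discrete zero point without knowing the triangulation: a threshold at dimension four

Claude

*Autonomous unpublished manuscript*

**Abstract**

The discrete multivariate mean value theorem of Talman and Yang guarantees an integral zero of a function that satisfies a boundary condition on a box and a sign condition along the edges of some integral triangulation. We determine the cost of finding a zero when this triangulation exists but is not given. Fix the dimension $n$ and let the box have $M$ integral points on each side. For $n=2,3$ the deterministic worst-case number of function evaluations is $\Theta(M^{n-1})$, the same as when the triangulation is given. For $n\ge 4$ it is $M^n-O(M^{n-1})$, so exhaustive search is asymptotically optimal, and the problem is NP-hard for functions given by circuits. The reason is that a single function without zeros can be made to satisfy the theorem by changing its value to zero at almost any one point of the box. We obtain the same threshold for the associated complementarity and equilibrium problems.

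*Keywords:* Discrete zero point; Mean value theorem; Integral triangulation; Query complexity; Complementarity; Equilibrium

## 1. Introduction

An existence theorem is most useful when it comes with a method for locating the solution. For the fixed point theorems of Brouwer and Kakutani, such methods are the simplicial algorithms initiated by Scarf (1967). The user of such an algorithm is free to choose the triangulation, because a continuous function behaves well on every sufficiently small simplex.

This freedom can be lost in the discrete zero point problem, which asks for a solution of

$$f(x)=0^n,\qquad x\in\mathbb Z^n,$$

for a function $f:\mathbb Z^n\to\mathbb R^n$. Here continuity is replaced by a condition on the values of $f$ at neighboring points, and the triangulation may decide which points are neighbors.

Iimura (2003) and Iimura et al. (2005) work with direction preserving functions, and Yang (2009) with the larger class of locally gross direction preserving functions. Both conditions concern all pairs of vertices of a unit cube. Versions that concern only the vertices of a common simplex are studied by van der Laan et al. (2007) and Chen and Deng (2009). Talman and Yang (2009) introduce a third condition, positive maximum component sign preservation. They prove a discrete mean value theorem under the hypothesis that *there exists* an integral triangulation along whose edges this condition holds. Their proof runs the $2n$-ray algorithm of van der Laan and Talman (1981) on that triangulation.

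The cost of finding a zero is known when the neighbors are known. Building on Hirsch et al. (1989), Chen and Deng (2008) show that $\Theta(M^{n-1})$ evaluations are necessary and sufficient for direction preserving functions on a grid with $M$ points per side, in fixed dimension $n\ge2$. Chen and Teng (2007) treat randomized algorithms, and Deng et al. (2011) treat related discrete models. The saving of a factor $M$ over exhaustive search has a simple source: the values on a cutting hyperplane reveal a side that contains a zero.

We ask whether a zero can still be found efficiently from exactly what Talman and Yang assume. That is, we can evaluate $f$, and we know that a suitable triangulation exists, but we are not told which one. To our knowledge this question has not been considered. The answer depends on the dimension. For fixed $n$, the deterministic worst-case numbers of evaluations are as follows.

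| Box | Triangulation given, $n\ge2$ | Not given, $n=2,3$ | Not given, $n\ge4$ |
|---|---|---|---|
| $M\times\dots\times M$ | $\Theta(M^{n-1})$ | $\Theta(M^{n-1})$ | $M^n-O(M^{n-1})$ |
| $3\times\dots\times3\times M$ | $O(\log M)$ | $O(\log M)$ | $\Theta(M)$ |

The orders of magnitude in the last column also apply to randomized algorithms with constant success probability. Two further properties change at the same dimension. For functions given by circuits, the problem is NP-hard for $n\ge4$, and is not NP-hard for $n\le3$ unless NP = coNP. Moreover, for $n\le3$ the existence theorem remains true if each unit cube is triangulated separately. For $n\ge4$ it becomes false if its sign hypothesis is imposed only on each cube of a fixed size, however large.

As in Hirsch et al. (1989), our lower bound places a zero on a long tube, and as in the snake embedding of Chen et al. (2009), the tube is folded to fill the box. The new feature is that the function is the same before and after the zero. Only the triangulation changes there, so no cut tells the algorithm on which side to continue.

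Section 2 fixes the terminology and proves two lemmas. Section 3 constructs the function behind the lower bounds. Section 4 gives the algorithm and the complexity results. Section 5 treats complementarity and equilibrium, and Section 6 contains final comments.

## 2. Basic concepts

Throughout, $n\ge2$. We write $e(k)$ for the $k$th unit vector and $0^n$ for the zero vector. A *cell* is a cube $x+[0,1]^n$ with $x\in\mathbb Z^n$. Two integral points $x,y$ are *cell-connected* if they are vertices of a common cell. In that case

$$V(x,y)=\{v\in\mathbb Z^n \mid v_k\in\{x_k,y_k\}\text{ for all }k\}$$

is the vertex set of the smallest face of that cell containing both. A triangulation of $\mathbb R^n$, or of a union of cells, is *integral* if the vertices of each simplex are vertices of one cell. It then induces a triangulation of each of these cells and of their faces.

**Definition 2.1.** Two integral points $x,y$ are *compatible* for $f$ if $f_j(x)=\max_h f_h(x)>0$ implies $f_j(y)\ge0$, and the same holds with $x$ and $y$ interchanged. An integral triangulation is *admissible* for $f$ if the two ends of each of its edges are compatible.

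**Definition 2.2.** The function $f$ is *simplicially sign preserving* if $\mathbb R^n$ has an admissible triangulation. It is *cellwise sign preserving* on a box if each cell of the box has an admissible triangulation. The triangulations of different cells need not agree on common faces.

The first term abbreviates Talman and Yang's "simplicially positive maximum component sign preserving". It implies the second.

Let $B=\prod_{k=1}^n[1,M_k]$, with integers $M_k\ge3$. We say that $f$ satisfies the *boundary condition* for $B$ if, for all integral $x$ and all $k$,

$$x_k=1\ \Rightarrow\ f_k(x)\le0,\qquad x_k=M_k\ \Rightarrow\ f_k(x)\ge0. \tag{2.1}$$

Theorem 3.1 of Talman and Yang (2009) states that a simplicially sign preserving function satisfying (2.1) has a discrete zero point. The following example shows what is special about dimension four.

**Example 1.** For $n\ge4$, define $\gamma:\{-1,+1\}^3\to\mathbb R^n$ by $\gamma(-s)=-\gamma(s)$ and

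$$\gamma(+,+,-)=e(1),\quad \gamma(-,+,+)=e(2),\quad \gamma(+,-,+)=e(3),\quad \gamma(+,+,+)=e(n).$$

This map is injective, and $\gamma_k(s)s_k\ge0$ for $k=1,2,3$.

Suppose $f$ takes these values on a three-dimensional face of a cell. The incompatible pairs are the four long diagonals. The face has two triangulations into five tetrahedra, obtained by cutting off either set of four alternate corners, and both are admissible. For $n=4$, the values on these ten tetrahedra and on the six squares span the sixteen facets of the cross-polytope. Thus the two triangulations pass on opposite sides of the origin, and the values of $f$ on the face do not tell us which is in use.

The first lemma is essentially Lemma 3.2 of Talman and Yang (2009).

**Lemma 2.3.** *If a finite set of pairwise compatible points contains no zero of $f$, then $0^n$ is not in the convex hull of their values.*

**Proof.** Suppose that a combination of some of these values with positive weights equals $0^n$. The values are nonzero, so one of those used has a positive component. Let its largest component be the $j$th. By compatibility, all the values have a nonnegative $j$th component. The $j$th component of the combination is then positive, a contradiction. $\square$

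We shall specify triangulations by weights, using the standard construction of regular triangulations (see De Loera et al., 2010). Let $h:\mathbb Z^n\to\mathbb R$. A pair of distinct cell-connected points $x,y$ is *undercut* if $(x+y)/2$ is a convex combination $\sum_v\lambda_v v$ of points of $V(x,y)$ with

$$\sum_v\lambda_vh(v)\le\frac{h(x)+h(y)}2-1.$$

**Lemma 2.4.** *For every $h$ there is an integral triangulation of $\mathbb R^n$ in which no undercut pair is an edge.*

**Proof.** Choose $h'$ with $|h'-h|<1/2$ everywhere and with values linearly independent over $\mathbb Q$. In each cell, lift every vertex $v$ to $(v,h'(v))$ and project the lower faces of the convex hull.

Each piece of the resulting subdivision is a simplex. Otherwise its vertices would have a rational affine dependence, which would give a rational relation among the values of $h'$. The subdivision induced on a face depends only on the values of $h'$ on that face. Hence the cells fit together into an integral triangulation.

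Suppose $x,y$ form an edge in a cell. Then some affine function is at most $h'$ at all vertices of the cell and equals $h'$ at $x$ and $y$. Every convex combination representing the midpoint therefore satisfies $\sum_v\lambda_vh'(v)\ge(h'(x)+h'(y))/2$. Since $|h'-h|<1/2$, the pair is not undercut. $\square$

## 3. A zero point that can be placed almost anywhere

In this section $n\ge4$, $m=n-1$ and $M_n\ge2n+4$. For $k\le m$, let $K_k$ be the largest odd integer with $2K_k\le M_k$. Put

$$Z=\{z\in\mathbb Z^n\mid 1\le z_k\le2K_k\text{ for }k\le m,\quad n+2\le z_n\le M_n-n-2\}.$$

Since $2K_k\ge M_k-3$, the set $Z$ omits only integral points of $B$ near its boundary.

**Theorem 3.1.** *There is a function $g:\mathbb Z^n\to\{\pm e(1),\dots,\pm e(n)\}$ such that, for all $x$ and $k$,*

$$x_k\le1\ \Rightarrow\ g_k(x)\le0,\qquad x_k\ge M_k\ \Rightarrow\ g_k(x)\ge0, \tag{3.1}$$

*and which has the following property. For any $z\in Z$, let $g^z$ be obtained from $g$ by replacing the value at $z$ with $0^n$. Then there is an integral triangulation of $\mathbb R^n$ along each edge $xy$ of which*

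$$g^z_k(x)\,g^z_k(y)\ge0\quad\text{for all }k. \tag{3.2}$$

*In particular, $g^z$ is simplicially sign preserving, satisfies the boundary condition, and has $z$ as its only zero.*

We first define $g$. For $k\le m$, call $\{2i-1,2i\}$ the $i$th *block* of coordinate $k$, where $1\le i\le K_k$. Define three sequences $w_k^-,w_k,w_k^+:\mathbb Z\to\{-1,+1\}$ as follows.

- $w_k^-(t)=+1$ if and only if $t\ge2$.
- $w_k^+(t)=+1$ if and only if $t\ge2K_k$.
- $w_k(t)=+1$ if and only if either $t\ge2K_k$, or $2\le t<2K_k$ and $t\equiv2,3\pmod 4$.

On $1,\dots,2K_k$, the sequence $w_k$ reads $-,+,+,-,-,+,\dots,-,+$. It changes sign between two consecutive integers exactly when they form a block. The sequence $w_k^-$ changes sign only in the first block, and $w_k^+$ only in the last.

Call $x_n$ the *height* of $x$. Put $a=n+2$ and $b=M_n-n-1$, so that

$$a-m=3,\qquad b+m=M_n-2,\qquad a\le z_n<b\quad\text{for }z\in Z.$$

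Define $\sigma(x)\in\{-1,+1\}^m$ by

$$\sigma_k(x)=\begin{cases}w_k^-(x_k)&\text{if }x_n\le a-k,\\ w_k(x_k)&\text{if }a-k<x_n<b+k,\\ w_k^+(x_k)&\text{if }x_n\ge b+k.\end{cases}$$

We say that the index $k$ *switches* between the heights $a-k$ and $a-k+1$, and between the heights $b+k-1$ and $b+k$. At most one index switches between any two consecutive heights.

The function $g$ is given by two rules.

**(G1)** If $\sigma_k(x)\ne\sigma_3(x)$ for some $k$ with $4\le k\le m$, then $g(x)=\sigma_k(x)e(k)$ for the least such $k$.

**(G2)** Otherwise $g(x)=\gamma(\sigma_1(x),\sigma_2(x),\sigma_3(x))$, with two exceptions. The value $e(n)$ is replaced by $e(1)$ if $x_n\le1$, and the value $-e(n)$ is replaced by $-e(1)$ if $x_n\ge M_n$.

For $n=4$ only (G2) occurs. In all cases $g_k(x)\sigma_k(x)\ge0$ for $k\le m$. Also, $\sigma_k(x)=-1$ if $x_k\le1$, and $\sigma_k(x)=+1$ if $x_k\ge2K_k$. This proves (3.1) for $k\le m$. The two exceptions in (G2) give it for $k=n$.

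Next we describe the tube. For $i=(i_1,\dots,i_m)$ with $1\le i_k\le K_k$, *column* $i$ is the set of integral points $x$ such that $x_k$ lies in block $i_k$ for every $k\le m$. Two columns $i,i'$ are *linked at the top* if, for some $k$ and $r$,

$$i_j=i'_j=K_j\ \ (j<k),\qquad \{i_k,i'_k\}=\{2r-1,2r\},\qquad i_j=i'_j\ \ (j>k).$$

They are *linked at the bottom* if, for some $k$ and $r$,

$$i_j=i'_j=1\ \ (j<k),\qquad \{i_k,i'_k\}=\{2r,2r+1\},\qquad i_j=i'_j\ \ (j>k).$$

Form a graph with two nodes for each column, its *top* and its *bottom*. Join the two nodes of each column, the tops of columns linked at the top, and the bottoms of columns linked at the bottom. The next lemma is the familiar reflected Gray code.

**Lemma 3.2.** *This graph is a single path from the bottom of column $(1,\dots,1)$ to the top of column $(K_1,\dots,K_m)$.*

**Proof.** The graph is defined for any number $m\ge0$ of indices, and we use induction on $m$. For $m=0$ there is one column.

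For $m\ge1$, fix $i_m=r$. By induction, the links with $k<m$ join these columns into a path $P_r$ from the bottom of $(1,\dots,1,r)$ to the top of $(K_1,\dots,K_{m-1},r)$. The links with $k=m$ join the top ends of $P_1$ and $P_2$, the bottom ends of $P_2$ and $P_3$, and so on. Since $K_m$ is odd, the resulting path has the stated ends. $\square$

Now fix $z\in Z$. We construct a sign $\theta$ that will select one of the two triangulations of Example 1 before $z$ and the other after $z$.

**Lemma 3.3.** *There is a function $\theta:\mathbb Z^n\to\{-1,+1\}$ with the following properties.*

*(i) $\theta(x)=-1$ if $x_n\le2$, and $\theta(x)=+1$ if $x_n\ge M_n-1$.*

*(ii) If $x,y$ are cell-connected and $\sigma(y)=-\sigma(x)$, then $z\in V(x,y)$ or $\theta$ is constant on $V(x,y)$.*

**Proof.** In the path of Lemma 3.2, delete the edge joining the two nodes of the column that contains $z$. Give the sign $-1$ to the part containing the bottom of $(1,\dots,1)$, and $+1$ to the other part.

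Suppose $x$ lies in a column and $3\le x_n\le M_n-2$. Let $\theta(x)$ be the sign of the bottom of that column if $x_n\le z_n$, and the sign of its top if $x_n>z_n$. Define $\theta$ elsewhere in any way consistent with (i). To prove (ii) we distinguish three cases.

*Case 1: no index switches between $x_n$ and $y_n$.* Then $\{x_k,y_k\}$ is a block for every $k\le m$. So $V(x,y)$ consists of all points of one column at the heights $x_n$ and $y_n$.

If one of these heights is at least $M_n-1$, then both are at least $b+m$. The column is then $(K_1,\dots,K_m)$, and $\theta=+1$ on $V(x,y)$. If one is at most $2$, then both are at most $a-m$. The column is then $(1,\dots,1)$, and $\theta=-1$ on $V(x,y)$.

Otherwise both heights lie in $[3,M_n-2]$. Then $\theta$ can be nonconstant only if the column is that of $z$ and the heights are $z_n$ and $z_n+1$. In that case $z\in V(x,y)$.

*Case 2: the heights are $b+k-1$ and $b+k$ for some $1\le k\le m$.* Let $x$ be the lower point. For $j<k$, the set $\{x_j,y_j\}$ is the last block, and for $j>k$ it is some block. Moreover, $w_k(x_k)\ne w_k^+(y_k)$.

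If $x_k\ge2K_k$ or $y_k\ge2K_k$, this forces $\{x_k,y_k\}$ to be the last block. Otherwise $w_k^+(y_k)=-1$ and $w_k(x_k)=+1$. Hence $x_k\in\{4r-2,4r-1\}$ with $2\le2r<K_k$, and both $x_k$ and $y_k$ lie in the union of blocks $2r-1$ and $2r$.

Thus $V(x,y)$ lies in one column or in two columns linked at the top. Its heights exceed $z_n$ and are at most $M_n-2$, so $\theta$ is constant on it.

*Case 3: the heights are $a-k$ and $a-k+1$ for some $1\le k\le m$.* Let $x$ be the upper point. For $j<k$, the set $\{x_j,y_j\}$ is the first block, and for $j>k$ it is some block. Moreover, $w_k(x_k)\ne w_k^-(y_k)$.

If $x_k\le1$ or $y_k\le1$, then $\{x_k,y_k\}$ is the first block. Otherwise $w_k(x_k)=-1$ and $x_k\in\{4r,4r+1\}$ with $2\le2r<K_k$. Both $x_k$ and $y_k$ then lie in the union of blocks $2r$ and $2r+1$.

Thus $V(x,y)$ lies in one column or in two columns linked at the bottom. Its heights lie in $[3,z_n]$, so $\theta$ is again constant on it. $\square$

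We can now define the weights. Put

$$S(x)=\sum_{k=3}^m\sigma_k(x),\qquad P(x)=\sigma_1(x)\sigma_2(x)\sigma_3(x),\qquad h_0(x)=-S(x)^2-\theta(x)P(x).$$

Then $|h_0|\le n^2$. Let $h(z)=-3n^2-2$, and let $h(x)=h_0(x)$ for $x\ne z$. Note that $h\le h_0$ everywhere.

**Lemma 3.4.** *If $x,y\ne z$ are cell-connected and $g(x)=-g(y)$, then the pair $x,y$ is undercut for $h$.*

**Proof.** Let $k_0$ be the index that switches between $x_n$ and $y_n$ if there is one, and let $k_0=1$ otherwise. For $J\subseteq\{1,\dots,m\}$, define $x^J\in V(x,y)$ by copying the coordinates in $J$ from $y$ and the other coordinates $k\le m$ from $x$. Coordinate $n$ is copied from the same point as coordinate $k_0$.

For $k\ne k_0$, the restriction of $\sigma_k$ to $V(x,y)$ depends only on coordinate $k$. Therefore, with $J^c=\{1,\dots,m\}\setminus J$,

$$\sigma_k(x^J)=\begin{cases}\sigma_k(y)&\text{if }k\in J,\\ \sigma_k(x)&\text{if }k\notin J,\end{cases}\qquad\quad x^J+x^{J^c}=x+y. \tag{3.3}$$

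Since $h\le h_0$, with equality at $x$ and $y$, it suffices to undercut the pair for either $h$ or $h_0$.

*Case 1: the two values are $\pm e(k)$ with $4\le k\le m$.* Both come from (G1). We may assume that $(\sigma_3,\sigma_k)$ equals $(-,+)$ at $x$ and $(+,-)$ at $y$. Let

$$J=\{j\ge3\mid\sigma_j(x)<\sigma_j(y)\},\qquad p=|J|,\qquad q=|\{j\ge3\mid\sigma_j(x)>\sigma_j(y)\}|.$$

Then $p,q\ge1$. With $s=S(x)$, we have $S(y)=s+2p-2q$, $S(x^J)=s+2p$ and $S(x^{J^c})=s-2q$. Hence

$$S(x^J)^2+S(x^{J^c})^2-S(x)^2-S(y)^2=8pq\ge8.$$

The four terms $\theta P$ contribute at most $4$ in absolute value. So $h_0(x^J)+h_0(x^{J^c})\le h_0(x)+h_0(y)-4$, and the pair is undercut.

In the remaining cases both values come from (G2).

*Case 2: neither value results from an exception in (G2).* The map $\gamma$ is odd and injective, and $\sigma_3=\dots=\sigma_m$ at each of the two points. Hence $\sigma(y)=-\sigma(x)$.

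If $z\in V(x,y)$, then $z'=x+y-z$ also lies in $V(x,y)$, and

$$\frac{h(z)+h(z')}2\le-n^2-1\le\frac{h(x)+h(y)}2-1.$$

Otherwise, by Lemma 3.3, $\theta$ has a constant value $\vartheta$ on $V(x,y)$. Consider the eight points $x^J$ for which $J$ is a union of some of the three sets $\{1\}$, $\{2\}$ and $\{3,\dots,m\}$. All eight have $S^2=(m-2)^2$, and exactly four have $P=\vartheta$. Each of the three sets is contained in $J$ for exactly two of these four, so the average of the four is $(x+y)/2$.

At these four points $h_0=-(m-2)^2-1$. Since $P(y)=-P(x)$, the average of $h_0(x)$ and $h_0(y)$ is $-(m-2)^2$. So the pair is undercut.

*Case 3: one value, say $g(x)$, results from an exception.* Suppose first that $x_n\ge M_n$. Then $\sigma(x)=(-,\dots,-)$ and $g(y)=e(1)$. Since $y_n>1$, it follows that $\sigma(y)=(+,+,-,\dots,-)$.

Take $J=\{1\}$. By (3.3), $S$ has the same value at $x$, $y$, $x^J$ and $x^{J^c}$. The product $P$ is $-1$ at the first two points and $+1$ at the last two. By Lemma 3.3(i), $\theta=+1$ at all four. Thus $h_0$ is smaller by $2$ at the last two points, and the pair is undercut.

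If $x_n\le1$, all signs $\sigma_k$ and $\theta$ in this argument are reversed. This leaves $S^2$ and $\theta P$ unchanged, so the conclusion is the same. $\square$

Apply Lemma 2.4 to $h$. By Lemma 3.4, no edge of the resulting triangulation joins two points at which $g^z$ takes opposite nonzero values. All nonzero values of $g^z$ are signed unit vectors, so (3.2) holds. This completes the proof of Theorem 3.1.

**Corollary 3.5.** *For every $n\ge4$ and every positive integer $R$, there are a box and a function without zeros that satisfies the boundary condition for that box, such that every cube of side $R$ with integral corners has an admissible triangulation.*

**Proof.** Take $g$ with $M_n\ge R+2n+5$. Any such cube omits some $z\in Z$, and on that cube $g$ coincides with $g^z$. $\square$

## 4. The cost of finding a zero point

An algorithm knows $B$ and obtains information about $f$ by evaluating it at integral points. Its cost is the number of evaluations. When a triangulation is *given*, the algorithm may inspect it at no cost. The dimension is fixed, and implied constants may depend on it.

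Our upper bound uses bisection guided by the topological degree, as in Kearfott (1979) and, in combinatorial form, Chen and Deng (2008). The additional observation is that for $n\le3$ the relevant degree can be computed from $f$ alone.

**Theorem 4.1.** *Let $f$ satisfy (2.1) at the integral points of $B$. Suppose that either*

*(a) an admissible triangulation of $B$ is given, or*

*(b) $n\le3$ and $f$ is cellwise sign preserving on $B$.*

*Then $f$ has a zero in $B$. A deterministic algorithm finds one with $O(M^{n-1})$ evaluations if $M_1=\dots=M_n=M$, and with $O(\log M_n)$ evaluations if $M_1,\dots,M_{n-1}$ are fixed.*

**Proof.** We extend $f$ to a continuous function $\bar f$ on the union of the proper faces of the cells of $B$. In case (a), interpolate linearly on the given triangulation.

In case (b), interpolate linearly along the edges of the cells. Their ends are compatible, because these edges occur in every integral triangulation of a cell. If $n=3$, every square face has at least one diagonal with compatible ends. Choose the first such diagonal in a fixed order, and interpolate on the two resulting triangles.

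In both cases, the restriction of $\bar f$ to a face is determined by the values at its vertices and takes values in their convex hull. By Lemma 2.3, it has no zero unless one of those values is zero.

We claim that if $f$ has no zero among the vertices of a cell $C\subseteq B$, then $\bar f$ has degree zero on $\partial C$. Interpolation on an admissible triangulation of $C$ gives a function $f_C$ without zeros on $C$, by Lemma 2.3. So $f_C$ has degree zero on $\partial C$. In case (a) we use the given triangulation. Then, and also when $n=2$, we have $f_C=\bar f$ on $\partial C$.

In case (b) with $n=3$, the two functions can differ only inside squares on which they use different diagonals. The four vertices of such a square are pairwise compatible. By Lemma 2.3, the straight-line homotopy between $f_C$ and $\bar f$ avoids $0^n$ there. This proves the claim.

Next let $B^+=\prod_k[0,M_k+1]$, and let $\pi(x)$ be the point of $B$ nearest to $x$. For $x\in B^+\setminus B$, put

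$$\bar f(x)=\bigl(1-\|x-\pi(x)\|_\infty\bigr)\,\bar f(\pi(x))+x-\pi(x).$$

This extension is continuous. By (2.1), $\bar f_k(x)<0$ if $x_k<1$, and $\bar f_k(x)>0$ if $x_k>M_k$. Hence $\bar f$ has no zero outside $B$. On $\partial B^+$ it equals $x-\pi(x)$, which has positive inner product with $x-c$, where $c$ is the center of $B$. So its degree on $\partial B^+$ is one.

The algorithm maintains a full-dimensional box $D\subseteq B^+$ with integral corners and two properties:

- $f$ has been evaluated, and is nonzero, at all integral points of $B\cap\partial D$;
- $\bar f$ has nonzero degree on $\partial D$.

The first property ensures that $\bar f$ is known and nonzero on $\partial D$. Indeed, a facet of $D$ either lies in $\partial B^+$ or is mapped by $\pi$ into its own intersection with $B$.

Start with $D=B^+$. At each step, cut a longest side of $D$ at an integer nearest to its midpoint, and evaluate $f$ at the integral points of $B\cap D$ on the cut. Stop if a zero is found. Otherwise the degrees of the two parts add up to the degree of $D$, and we continue with a part of nonzero degree.

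The box $D$ can never be a single cell. A cell inside $B$ would have degree zero by the claim. Any other cell would have degree zero because $\bar f$ would be defined and nonzero on all of it. So the algorithm stops at a zero.

If the longest side has length $L$, a cut costs at most $(L+1)^{n-1}$ evaluations. After at most $n$ cuts, the longest side is at most $\lceil L/2\rceil$. Summing gives $O(M^{n-1})$ for a cube. If $M_1,\dots,M_{n-1}$ are fixed, there are $O(\log M_n)$ cuts, each of bounded cost. $\square$

By Corollary 3.5, even the existence statement in case (b) fails for every $n\ge4$.

Let $\mathcal F(B)$ be the class of simplicially sign preserving functions that satisfy the boundary condition for $B$. Let $Q(B)$ be the least worst-case cost of a deterministic algorithm that finds a zero of every $f\in\mathcal F(B)$ without being given a triangulation.

**Theorem 4.2.** *(i) For $n=2,3$, we have $Q([1,M]^n)=\Theta(M^{n-1})$.*

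*(ii) For $n\ge4$ and $M\ge2n+4$,*

$$(M-3)^{n-1}(M-2n-3)-1\ \le\ Q([1,M]^n)\ \le\ M^n,$$

$$2^{n-1}(M-2n-3)-1\ \le\ Q([1,3]^{n-1}\times[1,M])\ \le\ 3^{n-1}M.$$

*(iii) For $n$, $B$ and $Z$ as in Section 3, a randomized algorithm that makes at most $q$ evaluations and succeeds with probability at least $p$ on every $f\in\mathcal F(B)$ has $q\ge p|Z|-1$.*

**Proof.** The upper bound in (i) is Theorem 4.1(b). For the lower bound we use the result of Chen and Deng (2008). It concerns functions $\phi:\{1,\dots,M\}^n\to\{0^n,\pm e(1),\dots,\pm e(n)\}$ such that $x+\phi(x)$ always lies in the grid and no two cell-connected points have opposite nonzero values. For fixed $n\ge2$, finding a zero of such a function deterministically requires $\Omega(M^{n-1})$ evaluations.

The function $f=-\phi\circ\pi$ satisfies (2.1), and every integral triangulation is admissible for it. This proves (i). It also shows that the bound for cubes in Theorem 4.1(a) is optimal.

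For (iii), fix the random choices and answer the first $q$ evaluations according to the function $g$ of Theorem 3.1. At most $q+1$ points are evaluated or returned in this run. If $z\in Z$ is not among them, the run on $g^z$ is the same and does not return $z$. Hence, for $z$ uniform in $Z$, the success probability on $g^z$ is at most $(q+1)/|Z|$.

Taking $p=1$ gives the lower bounds in (ii). The upper bounds follow by evaluating $f$ throughout $B$, which contains a zero by Theorem 4.1. $\square$

The obstacle remains when the algorithm has a complete description of $f$. Suppose the $M_k$ are written in binary, and the values of $f$ in $B$ are integer vectors computed by a given Boolean circuit. The task is to find a zero in $B$ under the promise that $f\in\mathcal F(B)$. We call this task NP-hard if satisfiability can be decided in polynomial time using any oracle that solves the promised instances.

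**Theorem 4.3.** *The task is NP-hard for every fixed $n\ge4$. For $n=2,3$ it is not NP-hard unless* NP = coNP.

**Proof.** Let $n\ge4$, and consider a Boolean formula in $r$ variables. Take $M_1=\dots=M_{n-1}=3$ and $M_n=2^r+2n+3$. The points

$$z(t)=(1,\dots,1,n+2+t),\qquad 0\le t<2^r,$$

lie in $Z$. Put $f(z(t))=0^n$ when the binary digits of $t$ satisfy the formula, and put $f=g$ elsewhere. By (G1) and (G2), a circuit for $f$ can be built in polynomial time.

If $t$ satisfies the formula, then $f$ arises from $g^{z(t)}$ by replacing further values with $0^n$. This preserves (2.1) and (3.2), so $f\in\mathcal F(B)$. If the formula is unsatisfiable, $f$ has no zero. Thus the formula is satisfiable exactly when the oracle returns a zero.

Now let $n\le3$. By Theorem 4.1(b), every circuit has a zero in $B$, a point of $B$ violating (2.1), or a cell of $B$ without an admissible triangulation. Each of these can be verified in polynomial time, and on promised instances only the first can occur. So the task is a special case of a total NP search problem. As in Megiddo and Papadimitriou (1991), NP-hardness would then allow unsatisfiability to be certified by listing the answers to the oracle calls. $\square$

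These results also cover the two older sign conditions. Suppose compatibility is redefined as $f_k(x)f_k(y)\ge0$ for all $k$, or as $f(x)\cdot f(y)\ge0$. Lemma 2.3 still holds, since

$$\Bigl\|\sum_v\lambda_vf(v)\Bigr\|_2^2\ge\sum_v\lambda_v^2\|f(v)\|_2^2.$$

Theorem 4.1 uses compatibility only through that lemma, and the functions in our lower bounds satisfy both conditions. Hence the threshold is also four for simplicially direction preserving functions and for simplicially locally gross direction preserving functions.

## 5. Applications

Talman and Yang (2009) prove existence theorems for two further problems. We state their hypotheses with a common integral upper bound $M\ge2$, known to the algorithm.

In the *discrete complementarity problem*, we are given $f:\mathbb Z^n_+\to\mathbb R^n$ and seek $x\in\mathbb Z_+^n$ with $f(x)\ge0^n$ and $x\cdot f(x)=0$. They assume that $f_k(x)\ge0$ whenever $x\in[0,M]^n$ and $x_k=M$. They also assume that some integral triangulation of $\mathbb R^n_+$ satisfies, for each ordered edge $xy$,

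$$x_k=0\ \Rightarrow\ f_k(x)f_k(y)\ge0,$$

$$x_k>0\ \text{ and }\ f_k(x)=\max_{j:\,x_j>0}f_j(x)>0\ \Rightarrow\ f_k(y)\ge0.$$

In the *equilibrium problem*, an economy with $n$ indivisible goods is described by an excess demand function $\zeta:\mathbb Z^n_+\to\mathbb Z^n$, and we seek prices $p$ with $\zeta(p)=0^n$. They assume that $\zeta_k(p)>0$ if $p_k=0$, that $\zeta_k(p)<0$ if $p_k\ge M$, and that some integral triangulation of $\mathbb R^n_+$ is admissible for $-\zeta$.

**Theorem 5.1.** *Consider either problem under these assumptions, with the triangulation not given. For $n=2,3$, a solution can be found deterministically with $O(M^{n-1})$ evaluations. For $n\ge4$ and $M\ge2n+5$, every deterministic algorithm needs at least*

$$(M-4)^{n-1}(M-2n-4)-1$$

*evaluations in the worst case.*

**Proof.** Let $n\le3$. For the equilibrium problem, apply Theorem 4.1(b), after a translation, to $-\zeta$ on $[0,M]^n$.

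For the complementarity problem, define an auxiliary function $\phi$. If some $k$ satisfies $x_k>0$ and $f_k(x)=\max_{j:x_j>0}f_j(x)>0$, put $\phi(x)=e(k)$ for the least such $k$. Otherwise, if $f(x)$ has a negative component, put $\phi(x)=-e(k)$ for the least $k$ with $f_k(x)<0$. In the remaining case $x$ is a solution, and we put $\phi(x)=0^n$.

No edge of the assumed triangulation joins the values $e(k)$ and $-e(k)$. On $[0,M]^n$, the value $e(k)$ does not occur at $x_k=0$, and $-e(k)$ does not occur at $x_k=M$. So Theorem 4.1(b) applies to $\phi$.

Now let $n\ge4$, and take the functions $g^z$ for the box $[1,M-1]^n$. On $\mathbb Z^n_+$, put $f^z=g^z+d$, where $d_k(x)$ equals $-1$ if $x_k=0$, equals $+1$ if $x_k\ge M$, and equals $0$ otherwise. By (3.1), $f_k^z(x)<0$ if $x_k=0$, and $f_k^z(x)>0$ if $x_k\ge M$.

We check that $f^z$ inherits (3.2). If one end of an edge has $k$th coordinate $0$, both ends have $k$th coordinate at most $1$, so $f^z_k\le0$ at both. If one end has $k$th coordinate at least $M$, then likewise $f_k^z\ge0$ at both. Otherwise $f_k^z=g_k^z$ at both ends.

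Hence $f^z$ satisfies the assumptions of the first problem, and $\zeta=-f^z$ satisfies those of the second. A solution $x$ of either problem has $f^z(x)\ge0^n$, so all its coordinates are positive. It follows that $f^z(x)=0^n$, which holds only for $x=z$. Each $f^z$ differs from the fixed function $g+d$ only at $z$. The argument for Theorem 4.2(iii) therefore gives the lower bound $|Z|-1$. $\square$

## 6. Concluding remarks

Up to dimension three, the triangulation in the discrete mean value theorem is not needed for computation, and its existence may be assumed one cell at a time. From dimension four on, it carries information about the location of the zero that cannot in general be recovered without evaluating the function at nearly every point. This agrees with the constructive proof of Talman and Yang, which takes the triangulation as input. It also limits the possible answers to their closing question about other simplicial algorithms: under their hypotheses and for $n\ge4$, any such algorithm needs information beyond function values to improve asymptotically on exhaustive search.

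We leave two questions open. The first is the complexity, for $n\ge3$, of deciding whether a complete table of values has an admissible triangulation. The second concerns Section 5, where we identified an economy with its excess demand function and did not derive the hard instances from utility functions. It would be useful to know which restrictions on preferences exclude them.
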